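# Paying Only for the Hypothesis: Accuracy-First ERM at the Square Root of the Output Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy-first learner is given a target error $\alpha$ and tries to meet it with as little privacy loss as possible. Noise reduction does this for learners that post-process a noisy statistic, but it pays to privatize the whole statistic even when only a short hypothesis is published. We show that this is unnecessary.

Suppose the objective is any Lipschitz function of a statistic with $\ell_2$ sensitivity $\Delta$, and there are $N$ hypotheses. We give an $(\varepsilon,\delta)$-differentially private algorithm that reaches excess risk $\alpha$ with
$$\varepsilon=O\!\left(\frac{\Delta}{\alpha}\sqrt{\log N}\,\log^{3/4}(1/\delta)\right).$$
It needs no convexity, and the dimension $p$ of the statistic does not appear. The general bounds previously available were of order $\sqrt p$, by noise addition, and $\log N$, by the exponential mechanism. In an ex-post version of the algorithm, $N$ is replaced by the effective number of competitive hypotheses on the dataset at hand.

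The dependence on $N$ is optimal. We also determine what adaptivity costs: if the learner may choose a second statistic after seeing the first, the optimal rate jumps from $\sqrt{\log N}$ to $\log N$.

## 1 Introduction and Related Work

Ligett, Neel, Roth, Waggoner and Wu [16] asked how to find the most private empirical risk minimizer that meets a fixed accuracy requirement. Their method covers any learner that post-processes a noisy statistic, such as a perturbed covariance matrix. It lowers the noise gradually [14] until the hypothesis is accurate, and it charges only for the last noise level and for the accuracy test. Later work extended the method to Gaussian noise [27], and to arbitrary private learners at about twice the privacy cost [12], building on private selection [17, 21]; see also [7].

These results make it cheap to *search* for the privacy level of a given learner. They do not lower the level itself. That level is the price of releasing the entire noisy statistic, which may be far larger than the hypothesis the analyst publishes. We ask how small the privacy loss can be if only the hypothesis has to be protected.

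Let $x(D)\in\mathbb R^p$ have $\ell_2$ sensitivity $\Delta$, and let each of $N$ hypotheses have a loss that is a $1$-Lipschitz function of $x(D)$. The loss may hide an arbitrary amount of computation, such as training a model or optimizing over nuisance parameters. We know of two general ways to reach excess risk $\alpha$:

- Gaussian noise on the statistic gives $\varepsilon\approx(\Delta/\alpha)\sqrt{p\log(1/\delta)}$.
- The exponential mechanism [19], or its inverse sensitivity form [2], gives $\varepsilon\approx(\Delta/\alpha)\log N$.

Our main result (Theorem 3.4) replaces the better of $\sqrt p$ and $\log N$ by $\sqrt{\log N}$. It follows that *any* computation on the statistic with $m$ bits of output can be made private by perturbing its input by $\tilde O(\Delta\sqrt m/\varepsilon)$. The computation need not be continuous, and its input may have any dimension.

The algorithm draws a Gaussian perturbation of the statistic. It does not evaluate the losses at the noisy point, because their bias there grows with $p$. Instead it evaluates a tangent plane of each smoothed loss and applies the exponential mechanism to those values. The points of tangency depend on the private data, and this is the main difficulty. We choose them self-consistently: *each hypothesis is linearized at the centroid of the noisy points at which it wins.* Moving a point of tangency then has a mean-zero effect on the winner's score, and privacy follows from a contraction argument.

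We also prove that the theorem cannot be extended to adaptively chosen statistics (Theorem 4.3). The table shows the worst-case value of $\varepsilon\alpha/\Delta$ for $m=\log N$, in the range $m\lesssim\alpha/\Delta$ and for small $\delta$.

| Statistics used by the learner | Pure privacy | Approximate privacy |
|---|---|---|
| One | $\Theta(m)$ | $\Omega(\sqrt m)$ and $O(\sqrt m\log^{3/4}(1/\delta))$ |
| Two or more, chosen adaptively | $\Theta(m)$ | $\Theta(m)$ |

In the right column, the upper bound in the first row and the lower bound in the second are, to our knowledge, new.

Square-root rates were known under additional structure. If the losses are *linear* in the statistic, Gaussian noise and a union bound give $\sqrt{\log N}$. This is the principle behind the projection mechanism [20] and Gaussian width bounds [25]. Losses that are *convex* in the hypothesis are handled by noisy gradient descent [5] and the regularized exponential mechanism [13]. The median mechanism [23] applies when the vector of *query answers* has few possible values. Here only the output is restricted. Some assumption is necessary, since selection with arbitrary low-sensitivity scores costs $\log N$ even under approximate privacy [4, 24]. Amplification by iteration [11] also gains by hiding intermediate values, but it requires contractive updates.

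Our results have three limitations. A factor $\log^{3/4}(1/\delta)$ separates the upper and lower bounds that we state. The algorithm solves a convex program in $Np$ variables exactly, and we make no claim about running time. Finally, it offers no gain when the losses are linear in the statistic.

## 2 Privacy Background and Tools

### 2.1 Differential Privacy and Ex-Post Privacy

We write $D\sim D'$ for datasets that differ in one record. Norms of vectors are Euclidean and logarithms are natural. For a real random variable $X$, we write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$.

**Definition 2.1** ([9, 10]). An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all $D\sim D'$ and all events $E$.

**Definition 2.2** ([16], in the form used by [12]). Let $\mathcal E$ map outcomes to $[0,\infty]$. An algorithm $\mathcal A$ with finitely many outcomes is *$(\mathcal E,\delta)$-ex-post private* if, for all $D\sim D'$ and all events $E$,
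$$\Pr[\mathcal A(D)\in E]\le\sum_{o\in E}e^{\mathcal E(o)}\Pr[\mathcal A(D')=o]+\delta .$$

### 2.2 Tools

**AboveThreshold.** This algorithm takes a threshold and a list of queries of sensitivity $s$. It adds $\mathrm{Lap}(2s/\varepsilon)$ to the threshold and independent $\mathrm{Lap}(4s/\varepsilon)$ noise to each query. It reports the first query that reaches the threshold, and it is $(\varepsilon,0)$-differentially private [10].

**Smoothing.** We use the regularization of Lasry and Lions [15]; see [3] for unbounded functions. It does not depend on the dimension.

**Lemma 2.3.** Let $g:\mathbb R^p\to\mathbb R$ be $R$-Lipschitz and let $\kappa>0$. There is a $C^\infty$ function $h$ with
$$|h-g|\le 2R^2/\kappa,\qquad \|\nabla h\|\le R,\qquad -\kappa I\preceq\nabla^2h\preceq\kappa I .$$

**Concentration.** The next fact follows from the Brascamp–Lieb inequality [6].

**Lemma 2.4.** Let $Y$ have density proportional to $e^{-\|Y-y\|^2/2}q(Y)$, where $\log q$ is concave. For every vector $v$, the variable $X=\langle v,Y-\mathbb EY\rangle$ satisfies $\|X\|_2\le\|v\|$, and $\|X\|_r\le\sqrt r\,\|v\|$ for all $r\ge2$.

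Both lemmas are derived in Appendix A.1.

## 3 Centroid Selection for Private ERM

Throughout this section, $x=x(D)\in\mathbb R^p$ satisfies $\|x(D)-x(D')\|\le\Delta$ for $D\sim D'$. The set $\Theta$ has $N$ elements, and each $\theta\in\Theta$ has a public $1$-Lipschitz loss $L_\theta:\mathbb R^p\to\mathbb R$. We assume $0<\delta\le e^{-2}$ and $0<\gamma<1$. Define
$$\mathrm{gap}_\theta(x)=L_\theta(x)-\min_{\theta'}L_{\theta'}(x),\qquad \Gamma_\beta(x)=\beta\log\sum_{\theta}e^{-\mathrm{gap}_\theta(x)/\beta}.$$
The first quantity is the excess risk. The second measures how many hypotheses are competitive, and it lies in $[0,\beta\log N]$.

### 3.1 The Mechanism

The mechanism has a temperature $\tau>0$ and an entropy budget $m>0$.

> **Algorithm 1: CentroidSelect$(x;\tau,m,\delta)$**
>
> 1. Set $r=\log(1/\delta)$, $\kappa=1/(12\sqrt r)$, $R=\sqrt{\kappa m}$, $\sigma=\tau R$ and $y=x/\sigma$.
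> 2. For each $\theta$, apply Lemma 2.3 to the $R$-Lipschitz function $g_\theta(z)=-L_\theta(\sigma z)/\tau$ to obtain $h_\theta$. Put $G_\theta(z)=h_\theta(z)-\kappa\|z\|^2$. This step does not use the data.
> 3. Given *anchors* $\mu_\theta\in\mathbb R^p$, define the tangent planes
> $$s_\theta(Y)=G_\theta(\mu_\theta)+\langle\nabla G_\theta(\mu_\theta),\,Y-\mu_\theta\rangle .$$
> They determine an experiment: draw $Y\sim\mathcal N(y,I)$, then draw $O=\theta$ with probability $q_\theta(Y)\propto e^{s_\theta(Y)}$.
> 4. Choose the anchors so that, in this experiment,
> $$\mu_\theta=\mathbb E[Y\mid O=\theta]\quad\text{for every }\theta. \tag{1}$$
> 5. Run the experiment once and **output** $O$. The anchors are not released.

Condition (1) resembles the centroid condition in Lloyd's quantizer [18]. Here it is the optimality condition of a strictly convex program.

**Lemma 3.1.** For every $y$, equation (1) has a unique solution, and that solution is a smooth function of $y$.

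**Lemma 3.2 (Privacy).** Let $\varepsilon=39\Delta\log^{3/4}(1/\delta)/(\tau\sqrt m)$. If $\varepsilon\le\log(1/\delta)$, then Algorithm 1 is $(\varepsilon,\delta)$-differentially private.

For comparison, the exponential mechanism at temperature $\tau$ has privacy parameter $2\Delta/\tau$. Algorithm 1 improves this by a factor of order $\sqrt m$ for fixed $\delta$. The next lemma shows that the improvement costs only $O(\tau m)$ in accuracy.

**Lemma 3.3 (Accuracy).** With probability at least $1-\gamma$,
$$\mathrm{gap}_O(x)\le 10\tau m+4\tau\log(4/\gamma)+\Gamma_{4\tau}(x).$$

*Proof sketch of Lemmas 3.2 and 3.3.* Move $y$ at velocity $u$, and let $S$ be the rate of change of the joint log-density of $(Y,O)$. The anchors are conditional means, so their speed is controlled by $S$. Conversely, by (1), their contribution to $S$ comes from centered linear functions of $Y$ whose coefficients are at most $3\kappa$ times that speed. This gives $\|S\|_r\le\sqrt r\|u\|+\frac12\|S\|_r$, which implies privacy. For accuracy, the noise enters the scores linearly, so a union bound over hypotheses applies. The full proofs are in Appendix A.2.

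**Theorem 3.4.** For every $0<\varepsilon\le\log(1/\delta)$ there is an $(\varepsilon,\delta)$-differentially private algorithm whose output satisfies, on every dataset and with probability at least $1-\gamma$,
$$\mathrm{gap}_O(x)\le\frac{546\,\Delta}{\varepsilon}\sqrt{\log(4N/\gamma)}\;\log^{3/4}(1/\delta).$$

*Proof.* Run Algorithm 1 with $m=\log(4N/\gamma)$ and $\tau=39\Delta\log^{3/4}(1/\delta)/(\varepsilon\sqrt m)$. Lemma 3.2 gives privacy. Since $\Gamma_{4\tau}\le4\tau\log N$, the bound in Lemma 3.3 is at most $14\tau m$. ∎

### 3.2 Choosing the Privacy Level

Now fix an accuracy requirement $\alpha$. The effective log-number of competitors on $D$ is
$$m^*(D)=\max_{j=1,2,\dots}\frac1j\log\big|\{\theta:\mathrm{gap}_\theta(x(D))\le j\alpha\}\big|\;\le\;\log N .$$
As in [16], we select the privacy level with AboveThreshold. We test the accuracy bound of Lemma 3.3 rather than a sequence of hypotheses, so only one hypothesis is ever generated.

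> **Algorithm 2: AccuracyFirst$(D,\alpha,\gamma,\delta)$**
>
> 1. Let $m_t=2^{t-1}\log(8/\gamma)$ and $\tau_t=\alpha/(32m_t)$. Let $T$ be the first $t\ge1$ with $m_t\ge\log N$.
> 2. Run AboveThreshold on the queries $-\Gamma_{4\tau_t}(x(D))$ for $t=1,\dots,T$. Use threshold $-3\alpha/8$, sensitivity $2\Delta$ and privacy parameter $\varepsilon_0=128(\Delta/\alpha)\log(4T/\gamma)$. Let $t$ be the reported index, or $T$ if none is reported.
> 3. **Output** $t$ and CentroidSelect$(x(D);\tau_t,m_t,\delta)$.

**Theorem 3.5.** Let $\varepsilon_t=1248(\Delta/\alpha)\sqrt{m_t}\log^{3/4}(1/\delta)$, replaced by $\infty$ if it exceeds $\log(1/\delta)$. Algorithm 2 is $(\mathcal E,\delta)$-ex-post private with $\mathcal E(t,\cdot)=\varepsilon_0+\varepsilon_t$. With probability at least $1-\gamma$, its hypothesis has excess risk at most $\alpha$ and
$$m_t\le\max\{2m^*(D),\,\log(8/\gamma)\}.$$

The proof is in Appendix A.3.

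**Remark 3.6.** The authors of [16] note that their analysis does not seem to extend to approximate privacy, because $\delta$ accumulates over the candidates tested. Algorithm 2 pays a single $\delta$, however many levels it considers. It avoids that obstacle in the present setting, but it does not extend their lemma to arbitrary approximately private queries.

### 3.3 Model Selection for Ridge Regression

Let the records be $z_i=(X_i,y_i)$, with $X_i\in\mathbb R^d$, $\|X_i\|\le1$ and $|y_i|\le1$. A *model* $\theta$ specifies a nonempty set $C_\theta$ of weight vectors of norm at most $M$, and a penalty $\rho_\theta\ge0$. Its loss after training is
$$\inf_{w\in C_\theta}\ \frac1{2n}\sum_{i=1}^n(y_i-\langle w,X_i\rangle)^2+\rho_\theta(w).$$

This is an infimum of affine functions of $\frac1n\sum_iz_iz_i^\top$, each with slope of Frobenius norm at most $(1+M^2)/2$. That matrix has Frobenius sensitivity at most $2\sqrt2/n$. After rescaling, our theorems apply with $\Delta=\sqrt2(1+M^2)/n$.

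For example, consider choosing which $s$ features to discard, without publishing the fitted weights. We obtain $\varepsilon=\tilde O((\Delta/\alpha)\sqrt{s\log d})$. The exponential mechanism gives $s\log d$ in place of the square root. The usual operator-norm analysis of Gaussian covariance perturbation gives $\sqrt d$.

More generally, suppose the objective is also Lipschitz in $h$ bounded continuous hyperparameters. Applying Theorem 3.4 to a net finds a *global* $\alpha$-minimizer with $\varepsilon=\tilde O((\Delta/\alpha)\sqrt h)$, even if the objective is not convex.

## 4 Optimality and the Cost of Adaptivity

The next proposition collects standard lower bounds. It shows that the rate in Theorem 3.4 is optimal in $N$, and that neither pure privacy nor post-processing of the Gaussian mechanism attains it. In this section an algorithm *succeeds* if it meets its accuracy requirement with probability at least $0.9$ on every input.

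**Proposition 4.1.**

1. For every $m$ there are problems as in Section 3, with $\log N=O(m)$, on which success requires $\varepsilon=\Omega(\Delta\sqrt m/\alpha)$ when $\delta=o(1/n)$, and $\varepsilon=\Omega(\Delta m/\alpha)$ when $\delta=0$. Here $n$ is the number of records.
2. There is a problem with $N=2$ on which a post-processing of $x+\mathcal N(0,\sigma^2I_p)$ can succeed only if $\sigma=O(\alpha/p^{1/4})$.

To discuss adaptivity, we use an accuracy requirement that makes sense for every learner. A *$k$-round learner* is a deterministic procedure that requests $k$ vector-valued statistics and then outputs one of $N$ hypotheses. Each statistic has $\ell_2$ sensitivity at most $1$ and may depend on the earlier answers. A hypothesis is *$\alpha$-valid* for $D$ if the learner outputs it on some sequence of answers that are each within distance $\alpha$ of the truth.

For every $k$, an $\alpha$-valid hypothesis can be found with $\varepsilon=O(\log(N/\gamma)/\alpha)$. To do so, score $\theta$ by the Hamming distance from $D$ to the nearest dataset whose exact answers lead to $\theta$, and run the exponential mechanism [2]. For one round we can do quadratically better.

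**Corollary 4.2.** For every one-round learner and every $0<\varepsilon\le\log(1/\delta)$, an $(\varepsilon,\delta)$-differentially private algorithm outputs an $\alpha$-valid hypothesis with probability $1-\gamma$, where
$$\alpha=O\big(\sqrt{\log(4N/\gamma)}\,\log^{3/4}(1/\delta)/\varepsilon\big).$$

*Proof.* Let $f$ map the answer to the learner's output. Apply Theorem 3.4 to $L_\theta(x)=\mathrm{dist}(x,f^{-1}(\theta))$, with $\theta$ in the range of $f$. These losses are $1$-Lipschitz and their minimum is $0$. ∎

With a second round, the exponential mechanism is optimal again.

**Theorem 4.3.** For all integers $a,B\ge1$ there is a two-round learner with $\log N=O(a)$ and the following property. Let $\alpha=aB$ and $\delta\le1/(40B)$. Every $(\varepsilon,\delta)$-differentially private algorithm that succeeds in outputting an $\alpha$-valid hypothesis has
$$\varepsilon>\frac1{2B}=\Omega\!\left(\frac{\log N}{\alpha}\right).$$

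*Proof sketch.* A dataset encodes a vertex of a cubic graph of large girth. The first statistic locates that vertex within a ball that is a tree. Once this tree has a root, a second statistic locates the vertex much more precisely. The learner publishes only a short name for a nearby vertex. A private algorithm cannot produce such a name, because two of the three edges at each vertex lead away from the vertex named. The full proof is in Appendix A.4.

The encoding is the $\mathbb Z_2$-homology cover used by Arzhantseva, Guentner and Špakula [1] and by Ostrovskii [22]. The last step parallels Willett's theorem that graphs of large girth lack property A [28]. The construction uses exponentially many records, and its second statistic is not a sum over records. We leave open whether two *linear* statistics of polynomially many records can force the same cost.

## References

[1] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.

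[2] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

[3] H. Attouch, D. Azé. Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method. *Ann. Inst. H. Poincaré C*, 1993.

[4] M. Bafna, J. Ullman. The price of selection in differential privacy. *COLT*, 2017.

[5] R. Bassily, A. Smith, A. Thakurta. Differentially private empirical risk minimization: efficient algorithms and tight error bounds. arXiv:1405.7085; *FOCS*, 2014.

[6] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] A. Chaturvedi, M. Henzinger, J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.

[8] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

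[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[10] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[11] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[12] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.

[13] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[14] F. Koufogiannis, S. Han, G. Pappas. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality*, 2017.

[15] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.

[16] K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: selecting a differential privacy level for accuracy-constrained ERM. arXiv:1705.10829, 2017.

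[17] J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019.

[18] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inf. Theory*, 1982.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[20] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[21] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.

[22] M. Ostrovskii. Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*, 2012.

[23] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.

[24] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

[25] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.

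[26] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[27] J. Whitehouse, Z. S. Wu, A. Ramdas, R. Rogers. Brownian noise reduction: maximizing privacy subject to accuracy constraints. *NeurIPS*, 2022.

[28] R. Willett. Property A and graphs with large girth. *J. Topol. Anal.*, 2011.

## A Missing Details and Proofs

### A.1 Tools

*Proof of Lemma 2.3.* For $0<\nu<\lambda$, the Lasry–Lions theorem [15, 3] states that
$$\tilde g(y)=\sup_z\inf_w\Big\{g(w)+\frac{\|w-z\|^2}{2\lambda}-\frac{\|z-y\|^2}{2\nu}\Big\}$$
is differentiable, with a gradient that is Lipschitz with constant $\max\{1/\nu,1/(\lambda-\nu)\}$.

Both convolutions preserve the Lipschitz constant $R$. Taking $w=y$ gives $\tilde g\le g$, and taking $z=y$ gives $\tilde g\ge g-\lambda R^2/2$. Set $\lambda=2/\kappa$ and $\nu=1/\kappa$. Then convolve $\tilde g$ with a smooth probability density supported in the ball of radius $R/\kappa$. This preserves the derivative bounds and changes values by at most $R^2/\kappa$. ∎

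*Proof of Lemma 2.4.* Assume $\|v\|=1$. By the Brascamp–Lieb inequality, $\mathrm{Var}\langle v,Y\rangle\le1$ for every density of the stated form. Exponential tilts preserve this form. So $\log\mathbb Ee^{\lambda X}$ has second derivative at most $1$, and $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$.

Now apply $|X|^r\le(r/(e\lambda))^r(e^{\lambda X}+e^{-\lambda X})$ with $\lambda=\sqrt r$. This gives $\mathbb E|X|^r\le2(r/e)^{r/2}\le r^{r/2}$. ∎

### A.2 Centroid Selection

We use throughout that
$$-3\kappa I\preceq\nabla^2G_\theta\preceq-\kappa I. \tag{2}$$

*Proof of Lemma 3.1.* By (2), $\nabla G_\theta$ is a diffeomorphism of $\mathbb R^p$. We may therefore describe each anchor by its slope $v_\theta=\nabla G_\theta(\mu_\theta)$. Let
$$\psi_\theta(v)=\max_\mu\{G_\theta(\mu)-\langle v,\mu\rangle\}.$$
This function is smooth, with $\nabla\psi_\theta(v_\theta)=-\mu_\theta$ and $\nabla^2\psi_\theta\succeq I/(3\kappa)$. The tangent plane is
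$$s_\theta(Y)=\langle v_\theta,Y\rangle+\psi_\theta(v_\theta),\qquad\text{so}\qquad\nabla_{v_\theta}s_\theta(Y)=Y-\mu_\theta. \tag{3}$$

For $v=(v_\theta)_{\theta\in\Theta}$ and $Z\sim\mathcal N(0,I)$, define
$$\Psi(y,v)=\mathbb E\log\sum_\theta e^{s_\theta(y+Z)} .$$
All derivatives of the integrand are polynomially bounded in $Z$, locally uniformly in $(y,v)$. Hence $\Psi$ is smooth.

The Hessian of $\Psi$ in $v$ is the sum of an expected covariance matrix and the block-diagonal matrix with blocks $\Pr[O=\theta]\,\nabla^2\psi_\theta(v_\theta)$. It is therefore positive definite. Also, $\Psi(y,v)\ge\langle v_\theta,y\rangle+\psi_\theta(v_\theta)$ for each $\theta$, so $\Psi(y,\cdot)$ is coercive. Thus $\Psi(y,\cdot)$ has exactly one critical point, which is smooth in $y$ by the implicit function theorem.

Finally, (3) gives $\nabla_{v_\theta}\Psi=\mathbb E[q_\theta(Y)(Y-\mu_\theta)]$. So $v$ is a critical point exactly when (1) holds. ∎

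*Proof of Lemma 3.2.* Fix $D\sim D'$. Let $y_t=y_0+tu$, for $t\in[0,1]$, run from $x(D')/\sigma$ to $x(D)/\sigma$. The algorithm is defined at every $y_t$, whether or not that point comes from a dataset. Since $11\sqrt{12}<39$,
$$\|u\|\le\frac\Delta\sigma=\frac{\sqrt{12}\,\Delta r^{1/4}}{\tau\sqrt m}\le\frac{\varepsilon}{11\sqrt r}. \tag{4}$$

Dots denote derivatives in $t$. They exist by Lemma 3.1. Expectations and $L^r$ norms refer to the law of $(Y,O)$ at time $t$.

**Step 1: the derivative of the log-density.** The joint density of $(Y,O)$ is $\varphi(Y-y_t)\,q_O(Y)$, where $\varphi$ is the standard Gaussian density. By (3), $\dot s_\theta(Y)=\langle\dot v_\theta,Y-\mu_\theta\rangle$ at fixed $Y$. So the derivative of the log-density is
$$S=\langle u,Y-y_t\rangle+A-\mathbb E[A\mid Y],\qquad A=\langle\dot v_O,\,Y-\mu_O\rangle. \tag{5}$$
Because $\Theta$ is finite, $S$ grows at most linearly in $Y$, uniformly in $t$. Hence $\|S\|_r<\infty$, and we may differentiate under integrals.

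**Step 2: $S$ controls the anchors.** The function $\log q_\theta=s_\theta-\log\sum_{\theta'}e^{s_{\theta'}}$ is concave in $Y$. So Lemma 2.4 applies to the law of $Y$ given $O=\theta$, whose mean is $\mu_\theta$ by (1). Differentiating (1) gives
$$\dot\mu_\theta=\mathbb E[(Y-\mu_\theta)S\mid O=\theta].$$
Take the inner product with an arbitrary unit vector, and use Cauchy–Schwarz with the variance bound of Lemma 2.4. Since $r\ge2$,
$$\|\dot\mu_\theta\|\le\mathbb E[S^2\mid O=\theta]^{1/2}\le\mathbb E[|S|^r\mid O=\theta]^{1/r}. \tag{6}$$

**Step 3: the anchors control $S$.** By (2), $\|\dot v_\theta\|\le3\kappa\|\dot\mu_\theta\|$. Given $O=\theta$, the variable $A$ is a centered linear function of $Y$, again by (1). Lemma 2.4 and (6) yield
$$\mathbb E[|A|^r\mid O=\theta]\le(3\kappa\sqrt r)^r\,\mathbb E[|S|^r\mid O=\theta].$$
Averaging over $\theta$ and using $3\kappa\sqrt r=1/4$, we get $\|A\|_r\le\frac14\|S\|_r$. Conditional expectation is a contraction on $L^r$, so (5) gives $\|S\|_r\le\sqrt r\|u\|+\frac12\|S\|_r$. With (4),
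$$\|S\|_r\le2\sqrt r\,\|u\|\le2\varepsilon/11 .$$

**Step 4: privacy.** Fix a nonempty $E\subseteq\Theta$, and let $P_t=\Pr[O\in E]>0$. By Hölder's inequality,
$$|\dot P_t|=|\mathbb E[S\,\mathbf 1_{O\in E}]|\le\frac{2\varepsilon}{11}P_t^{1-1/r}.$$
Integrating gives $P_0^{1/r}\ge P_1^{1/r}-2\varepsilon/(11r)$.

If $P_1\le\delta$, there is nothing to prove. Otherwise $P_1^{1/r}>1/e$, and so
$$P_0^{1/r}\ge(1-z)P_1^{1/r},\qquad z=\frac{2e\varepsilon}{11r}\le\frac12 .$$
Since $1-z\ge e^{-2z}$ on $[0,\frac12]$, we conclude that $P_1\le e^{2zr}P_0\le e^\varepsilon P_0$. ∎

*Proof of Lemma 3.3.* Write $Z=Y-y$, $a_\theta=\mu_\theta-y$ and $P_\theta=\Pr[O=\theta]$.

**Step 1: likely hypotheses have nearby anchors.** By (1), $a_\theta=\mathbb E[Z\mid O=\theta]$. Jensen's inequality gives
$$e^{\|a_\theta\|^2}\le\mathbb E[e^{\langle a_\theta,Z\rangle}\mid O=\theta]\le e^{\|a_\theta\|^2/2}/P_\theta .$$
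Therefore
$$\|a_\theta\|^2\le2\log(1/P_\theta). \tag{7}$$

**Step 2: rewriting the scores.** Expanding the tangent plane,
$$s_\theta(Y)=h_\theta(\mu_\theta)+\langle\nabla h_\theta(\mu_\theta),Z-a_\theta\rangle+\kappa\|Z-a_\theta\|^2-\kappa\|Y\|^2 .$$
Taylor's theorem shows that $h_\theta(\mu_\theta)-\langle\nabla h_\theta(\mu_\theta),a_\theta\rangle$ is within $\frac\kappa2\|a_\theta\|^2$ of $h_\theta(y)$. The term $\kappa\|Z\|^2-\kappa\|Y\|^2$ is common to all $\theta$, so removing it does not change $q_\theta$. What remains is
$$\tilde s_\theta=h_\theta(y)+c_\theta+\langle b_\theta,Z\rangle ,$$
where $b_\theta=\nabla h_\theta(\mu_\theta)-2\kappa a_\theta$ and $c_\theta$ are deterministic and satisfy
$$\|b_\theta\|\le R+2\kappa\|a_\theta\|,\qquad\tfrac12\kappa\|a_\theta\|^2\le c_\theta\le\tfrac32\kappa\|a_\theta\|^2. \tag{8}$$

**Step 3: a good event.** Define
$$d_\theta=\frac{\mathrm{gap}_\theta(x)}\tau,\qquad\Lambda=\log\sum_\theta e^{-d_\theta/4},\qquad\ell_\theta=\frac{d_\theta}4+\Lambda+\log\frac4\gamma .$$
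Then $\sum_\theta e^{-\ell_\theta}=\gamma/4$. Consider three events:

- $|\langle b_\theta,Z\rangle|\le\sqrt{2\ell_\theta}\,\|b_\theta\|$ for all $\theta$. By the Gaussian tail bound, this fails with probability at most $\gamma/2$.
- $P_O\ge e^{-\ell_O}$. Summing over $\theta$, this fails with probability at most $\gamma/4$.
- $q_O(Y)\ge e^{-\ell_O}$. Conditioning on $Y$ and summing over $\theta$, this fails with probability at most $\gamma/4$.

Assume that all three hold, and write $\ell=\ell_O$.

**Step 4: comparison with the optimum.** Let $\theta^*$ minimize the loss, so that $\ell_{\theta^*}\le\ell$. By (8) and the first event,
$$\tilde s_{\theta^*}\ge h_{\theta^*}(y)-R\sqrt{2\ell}+\min_{a\ge0}\big\{\tfrac12\kappa a^2-2\kappa a\sqrt{2\ell}\big\}=h_{\theta^*}(y)-R\sqrt{2\ell}-4\kappa\ell .$$
By (7) and the second event, $\|a_O\|^2\le2\ell$. So (8) and the first event give
$$\tilde s_O\le h_O(y)+R\sqrt{2\ell}+7\kappa\ell .$$
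The third event implies $\tilde s_O\ge\tilde s_{\theta^*}-\ell$.

Now $d_O=g_{\theta^*}(y)-g_O(y)$, and $|h_\theta-g_\theta|\le2R^2/\kappa=2m$. Also $2R\sqrt{2\ell}\le m+2\kappa\ell$ and $\kappa\le1/16$. Combining these bounds,
$$d_O\le4m+2R\sqrt{2\ell}+(1+11\kappa)\ell\le5m+2\ell .$$
Substituting the definition of $\ell$ and rearranging gives $d_O\le10m+4\Lambda+4\log(4/\gamma)$. Multiply by $\tau$ and use $4\tau\Lambda=\Gamma_{4\tau}(x)$. ∎

### A.3 Choosing the Privacy Level

*Proof of Theorem 3.5.* We have $\Gamma_\beta=\min_\theta L_\theta+\beta\log\sum_\theta e^{-L_\theta/\beta}$. Each of the two terms is $1$-Lipschitz in $x$, so the queries have sensitivity $2\Delta$. The index $t$ is therefore $(\varepsilon_0,0)$-differentially private.

Let $\pi_D(t)$ be the law of the index, and let $Q_{t,D}$ be the law of the hypothesis given $t$. For an event $E$, let $E_t=\{\theta:(t,\theta)\in E\}$. By Lemma 3.2,
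$$\pi_D(t)\,Q_{t,D}(E_t)\le e^{\varepsilon_0+\varepsilon_t}\,\pi_{D'}(t)\,Q_{t,D'}(E_t)+\delta\,\pi_D(t).$$
When $\varepsilon_t=\infty$ this is trivial, because every outcome has positive probability. Summing over $t$ proves ex-post privacy.

Next suppose that $m_t\ge m^*(D)$. Group the hypotheses by the interval $[(j-1)\alpha,j\alpha)$ that contains their gap. Since $\alpha/(4\tau_t)=8m_t$ and $m_t\ge1$,
$$\sum_\theta e^{-\mathrm{gap}_\theta/(4\tau_t)}\le\sum_{j\ge1}e^{jm_t-8(j-1)m_t}\le e^{2m_t}.$$
Hence $\Gamma_{4\tau_t}\le8\tau_tm_t=\alpha/4$. In particular this holds at $t=T$.

With probability at least $1-\gamma/2$, all $T+1$ Laplace variables have magnitude at most $\alpha/16$. On this event, AboveThreshold stops no later than the first $t$ with $m_t\ge m^*(D)$, which gives the stated bound on $m_t$. On the same event, the index where it stops satisfies $\Gamma_{4\tau_t}\le\alpha/2$.

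Apply Lemma 3.3 with failure probability $\gamma/2$, and use $\log(8/\gamma)\le m_t$. The excess risk is at most $14\tau_tm_t+\alpha/2<\alpha$. ∎

### A.4 Lower Bounds

*Proof of Proposition 4.1.* For part 1, take $n$ records $z_i\in\{\pm1/\sqrt m\}^m$. Let $x=\sum_iz_i$, so that $\Delta=2$, and let $L_\theta(x)=-\langle\theta,x\rangle$ on the unit ball.

Bassily, Smith and Thakurta [5, Section 5] show that every private algorithm has, on some such dataset and with probability at least $1/3$, excess risk $\Omega(\min\{n,\sqrt m/\varepsilon\})$ when $\delta=o(1/n)$. When $\delta=0$, their bound is $\Omega(\min\{n,m/\varepsilon\})$.

For a small constant $c$, let $\Theta$ be a $c$-net of the ball, of size at most $(3/c)^m$, and let $\alpha=cn$. Excess risk $\alpha$ on $\Theta$ implies excess risk $2cn$ on the ball. Both claims follow.

For part 2, let $L_1(x)=\|x\|$ and $L_2(x)=4\alpha-\|x\|$. A successful algorithm distinguishes $x=0$ from a uniformly random $x\in\{\pm4\alpha/\sqrt p\}^p$. Put $s=4\alpha/\sigma$. By the usual second-moment calculation [26], the $\chi^2$ divergence between the two noisy observations is
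$$\cosh(s^2/p)^p-1\le e^{s^4/(2p)}-1 .$$
This must be $\Omega(1)$, so $s=\Omega(p^{1/4})$. ∎

*Proof of Theorem 4.3.* Let $H$ be a finite connected $3$-regular graph of girth greater than $200a^2$; such graphs exist by [8]. Write $d$ for its metric and put $J=54a$. Color the vertices greedily so that distinct vertices within distance $2J+3$ get different colors. This uses $N\le3\cdot2^{2J+3}$ colors, and these colors are the hypotheses.

**Datasets.** A dataset consists of $B$ one-bit records for each edge of $H$. Fix a vertex $v_0$. An edge set $F$ has *position* $v$ if its set of odd-degree vertices is $\{v_0\}\triangle\{v\}$. For such an $F$, the *marked dataset* $D_F$ sets all $B$ bits of edge $e$ to $\mathbf 1_{e\in F}$. Every vertex is the position of some $F$, because $H$ is connected.

If $F$ and $F'$ have positions $v$ and $v'$, then $F\triangle F'$ contains a path from $v$ to $v'$. Hence
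$$d(v,v')\le|F\triangle F'| . \tag{9}$$

**First round.** The first statistic lists, for each edge, the sum of its $B$ bits. It has sensitivity $1$. Given an answer, the learner picks a marked dataset $D_{F'}$ whose statistic is nearest to that answer. Let $v_1$ be its position.

Suppose the input is $D_F$, with position $v$, and the answer has error at most $\alpha$. Then $B\sqrt{|F\triangle F'|}\le2\alpha$. By (9), $v$ lies in the ball $U$ of radius $4a^2$ around $v_1$. By the girth assumption, $U$ is a tree whose distances agree with $d$. Root it at $v_1$.

**Second round.** Let $w=12a$. Layer $j\ge0$ of $U$ consists of the vertices with depth in $[jw,(j+1)w)$. Split layer $j$ into *clusters* according to the ancestor at depth $\max\{0,(j-1)w\}$. Each cluster has diameter less than $4w$.

A subset of $U$ with diameter less than $w$ meets at most two clusters. Indeed, it meets at most two layers, and any two of its vertices in the same layer share the relevant ancestor.

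The second statistic has one coordinate for each cluster $K$, namely
$$\tfrac12\max\{0,\;6\alpha-\mathrm{Ham}(D,\mathcal D_K)\}.$$
Here $\mathrm{Ham}$ is Hamming distance, and $\mathcal D_K$ is the set of marked datasets with position in $K$.

Consider any dataset $D$, marked or not. The marked datasets at distance less than $6\alpha$ from $D$ have positions at pairwise distance less than $12\alpha/B=w$, by (9). So at most two coordinates are nonzero at $D$. Changing one record therefore changes at most four coordinates, each by at most $1/2$. The second statistic has sensitivity at most $1$.

The learner takes the cluster with the largest reported coordinate and outputs the color of a fixed vertex in it.

On input $D_F$, the cluster containing $v$ has true value $3\alpha$. If the answer has error at most $\alpha$, the chosen cluster has true value at least $\alpha>0$. By (9), it contains a vertex within distance $6a$ of $v$, so all its vertices are within $6a+4w=J$ of $v$. Thus **every $\alpha$-valid hypothesis for $D_F$ is the color of a vertex within distance $J$ of $v$.**

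**No private algorithm finds such a color.** Suppose an algorithm succeeds with $\varepsilon\le1/(2B)$. Let $Q_v$ be its output law, averaged over a uniformly random $F$ with position $v$.

For an edge $vv'$, toggling that edge is a bijection between the sets with position $v$ and those with position $v'$. It changes $B$ records. By group privacy, every set $E$ of colors satisfies
$$Q_v(E)\le e^{B\varepsilon}\big(Q_{v'}(E)+B\delta\big)\le e^{1/2}\big(Q_{v'}(E)+\tfrac1{40}\big). \tag{10}$$

Let $d_\theta(v)$ be the distance from $v$ to the nearest vertex of color $\theta$, and define
$$E_{vv'}=\{\theta:\ d_\theta(v)\le J,\ \ d_\theta(v')=d_\theta(v)+1\}.$$
The balls of radius $J+1$ around the vertices of any one color are disjoint trees. This has two consequences:

- If $d_\theta(v)\le J$, then $\theta\in E_{vv'}$ for at least two of the three neighbors $v'$ of $v$.
- For any $v'$ and $\theta$, we have $\theta\in E_{vv'}$ for at most one neighbor $v$ of $v'$.

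Choose a directed edge $(v,v')$ uniformly at random. By success and the first consequence, $\mathbb E\,Q_v(E_{vv'})\ge\frac23\cdot0.9=0.6$. By the second, $\mathbb E\,Q_{v'}(E_{vv'})\le\frac13$. Averaging (10) gives
$$0.6\le e^{1/2}\Big(\frac13+\frac1{40}\Big)<0.591,$$
a contradiction. ∎
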